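# Sharpness at the Border of Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The functions represented by a polynomial network need not form a closed set, so its loss need not have a minimizer. We ask whether the Hessian detects this: must the sharpness diverge along every sequence of networks that converges to a function the architecture cannot represent? We prove that it must, for any fixed depth and hidden widths, once the activation degree $r$ is large enough. This does not come from a bound on the weights, which can be forced to diverge at bounded sharpness. The proof uses the abc theorem for function fields and Ax's lemma on logarithmic differentials. We also determine the depths $h$ and degrees $r$ for which the answer is yes regardless of width: exactly those with $r^{h-2}\le 2$. In every other case we construct a regression problem with no minimizer whose loss tends to zero along a curve on which the whole Hessian stays bounded.

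## 1 Introduction

A step-size is a budget for curvature. Gradient descent (GD) with step-size $\eta$ is linearly stable at a minimum only if the largest Hessian eigenvalue, the *sharpness*, is at most $2/\eta$. Crăciun and Ghoshdastidar [2026] proved a lower bound on the sharpness of every interpolating minimum of a deep polynomial network. Their bound generalizes the linear formula of Mulayoff and Michaeli [2020] and, like that formula, stays bounded when the labels do.

Polynomial networks have a feature that linear networks lack. For $r\ge3$, the function
$$x^{r-1}y=\lim_{\epsilon\to0}\frac{(x+\epsilon y)^r-x^r}{r\epsilon}$$
is a limit of two-neuron networks, yet no two-neuron network represents it. We call such limits *border functions*. They matter in three settings.

**Ill-Posed Regression.** If the best fit to the data is a border function, the loss has no minimizer, and the weights diverge along every minimizing sequence [de Silva and Lim, 2008, Petersen et al., 2021].

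**Edge of Stability.** Training does enter such channels to infinity [Martinelli et al., 2025]. Grill et al. [2026] remark that in practice it appears to halt at finite weights, on reaching the Edge of Stability [Cohen et al., 2021].

**Debordering.** Algebraic complexity theory studies when an approximate computation can be made exact, usually at the price of a larger circuit [Dutta and Lysikov, 2025].

**Is the border infinitely sharp?** We say that an architecture has a *sharp border* if the sharpness tends to infinity along every sequence of networks converging to a border function. Equivalently, every limit of uniformly flat networks is represented exactly, with no added neurons.

At depth two this holds for a classical reason: the sharpness bounds each rank-one summand, and bounded summands have a convergent subsequence. From depth three on, the sharpness no longer controls the weights, even after the best reparametrization. Our main result is that it still keeps the function away from the border.

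**Theorem 1 (Sharp Border at Large Degree).** *Fix a depth $h\ge2$ and hidden widths $d_1,\dots,d_{h-1}$. There is an $r_0$ such that, for every activation degree $r\ge r_0$ and all input and output dimensions, the architecture has a sharp border.*

Some condition on the degree is needed, and we determine exactly when.

**Theorem 2 (Classification by Depth and Degree).** *Let $h,r\ge2$. The border is sharp for all widths if and only if $r^{h-2}\le2$, that is, $h=2$ or $(h,r)=(3,2)$. If $r^{h-2}\ge3$, there are widths, labels, and parameters $\theta_\epsilon$ such that the empirical risk $L$ has no zero and, as $\epsilon\to0$,*
$$L(\theta_\epsilon)=O(\epsilon^4),\qquad \|\nabla^2L(\theta_\epsilon)\|=O(1).$$

A sharp border forces a trade-off between accuracy and step-size. Below, $s(\theta)$ is the sharpness of $\theta$ as an interpolating minimum for its own outputs, and $\|\cdot\|_X$ is the empirical $L^2$ norm.

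**Corollary 3 (Accuracy Floor at a Fixed Step-Size).** *Suppose that the border is sharp and $L$ has no minimizer. Then there are $c,a>0$ such that*
$$L(\theta)-\inf L\ \ge\ c\,(1+s(\theta))^{-a}\qquad\text{for all }\theta .$$
*In particular, each border function $p^*$ has constants $c,a>0$ such that every teacher $p$ admitting a linearly stable interpolating minimum for GD with step-size $\eta\le1$ satisfies $\|p-p^*\|_X^2\ge c\,(\eta/3)^a$.*

**Direct implications.** Crăciun and Ghoshdastidar [2026] ask for an upper bound matching their lower bound. When the border is sharp and nonempty, no upper bound can be locally bounded in the labels, even at the flattest minimum. In the other direction, Theorem 2 shows that deep networks have channels to infinity along which the curvature stays bounded.

Our technical contributions are the following.

- **A description of flat limits without weights.** Bounded sharpness makes the normalized activations and backpropagated gradients converge along a subsequence, and the limits satisfy one identity per layer.
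- **A rigidity theorem.** At large degree, every solution of these identities comes from an actual network.
- **Self-correcting networks.** Upper layers can use a border feature while being insensitive to first-order errors in it.

All results concern the landscape, and we make no claim about individual GD trajectories. Section 2 presents the two mechanisms, Section 3 reviews earlier work, and Section 4 lists limitations. The appendices complete the proofs.

## 2 Main Results

**Notation and Setting.** Fix $h,r\ge2$ and widths $d_0,\dots,d_h$. For real weights $\theta=(W_1,\dots,W_h)$, put
$$z_1=W_1x,\qquad z_k=W_kz_{k-1}^{\circ r},\qquad p_\theta=z_h,$$
where $\circ r$ is the entrywise power. The components of $p_\theta$ are forms of degree $D=r^{h-1}$. The functional space is $\mathcal F=\{p_\theta\}$, and the border is $\overline{\mathcal F}\setminus\mathcal F$, with the Euclidean closure.

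The risk is $L(\theta)=\frac1N\sum_i\|y_i-p_\theta(x_i)\|^2$. We assume throughout that no nonzero form of degree $D$ vanishes at every $x_i$, so that the data determine the function. This is the case of full lifted data span in Crăciun and Ghoshdastidar [2026], and it makes $\|p\|_X^2=\frac1N\sum_i\|p(x_i)\|^2$ the square of a norm. Let $J_i$ be the Jacobian of $\theta\mapsto p_\theta(x_i)$, and define
$$s(\theta)=\lambda_{\max}\Big(\frac2N\sum_iJ_i^\top J_i\Big).$$
This equals $\lambda_{\max}(\nabla^2L(\theta))$ whenever $\theta$ interpolates.

A *flat limit* is a limit of functions $p_{\theta_n}$ with $\sup_ns(\theta_n)<\infty$. The border is sharp exactly when all flat limits lie in $\mathcal F$. By equivalence of norms, this property does not depend on the data.

### 2.1 Sharp Borders

In a network, let $b_{k,j}\in\mathbb R[x]^{d_h}$ be the derivative of the output with respect to the activation $z_{k,j}^r$. The derivative with respect to $z_{k,j}$ is then
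$$g_{k,j}=r\,z_{k,j}^{r-1}\,b_{k,j}.$$
Backpropagation reads $b_{k-1,j}=\sum_i(W_k)_{ij}\,g_{k,i}$. Hence $p=p_\theta$ satisfies
$$p=\sum_jb_{h-1,j}\,z_{h-1,j}^r,\tag{1}$$
and, for two independent inputs $x,x'$,
$$\sum_ig_{k,i}(x)\,z_{k,i}(x')=\sum_jb_{k-1,j}(x)\,z_{k-1,j}(x')^r\qquad(2\le k\le h-1).\tag{2}$$
No weight matrix appears in (2), so it can survive in a limit where the weights diverge.

A *formal network* for $p$ consists of the following data for each $1\le k\le h-1$, subject to (1) and (2):

- at most $d_k$ nonzero, pairwise non-proportional forms $z_{k,j}$ of degree $r^{k-1}$;
- nonzero $b_{k,j}\in\mathbb R[x]^{d_h}$, constant when $k=h-1$, with $g_{k,j}$ defined as above.

**Proposition 4 (Flat limits are formal networks).** *Every nonzero flat limit has a formal network.*

**Theorem 5 (Rigidity).** *Fix $h$ and the hidden widths. For all sufficiently large $r$, and all $d_0,d_h$, the $g_{k,j}$ in each layer of any formal network are linearly independent over $\mathbb R$.*

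**Deriving Theorem 1.** If the $g_{k,i}$ are independent, applying dual functionals to (2) expresses each $z_{k,i}$ as a linear combination of the $z_{k-1,j}^r$. These coefficients, the linear forms $z_{1,j}$, and (1) are the weights of a network representing $p$.

**The cases $r^{h-2}\le2$.** For $h=2$, equation (1) is already a network. For $(h,r)=(3,2)$, let $\pi$ be a linear projection from the quadratic forms onto $\operatorname{span}\{z_{1,j}^2\}$, and put $T=\sum_ib_{2,i}\,z_{2,i}\otimes z_{2,i}$. Equation (2) gives $(\mathrm{id}\otimes\pi)T=T$. Since $T$ is symmetric, also $(\pi\otimes\pi)T=T$. Setting $x=x'$ yields $p=\sum_ib_{2,i}(\pi z_{2,i})^2\in\mathcal F$. This proves the positive part of Theorem 2.

**Two remarks.** First, Theorem 1 is not vacuous: for large $r$, the border is nonempty whenever $d_0,\dots,d_{h-1}\ge2$. Second, at depth three and large $r$, there is a bounded family of functions with bounded sharpness for which every choice of representing weights diverges. Appendix B.4 proves both statements.

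### 2.2 Flat Border Functions

Computing $\lambda^{r-1}\mu$ by a difference quotient amplifies perturbations of the first layer by $1/\epsilon$. The amplification is harmless if the upper layers are stationary in this feature at its correct value.

**Lemma 6 (Self-correction).** *Let $\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_q$ be linear forms with $q\le m$. Put $U=\operatorname{span}\{\lambda_j^r\}$, and let $\phi_i\in\lambda_i^{r-1}\mu_i+U$ for $i\le q$. Let $P(u,v)$ be a network of depth $h-1$ on $\mathbb R^m\times\mathbb R^q$ such that*
$$\partial_vP(\lambda^{\circ r},\phi)=0\quad\text{identically in }x.$$
*Then $p=P(\lambda^{\circ r},\phi)$ is a flat limit for the architecture with $d_1=m+q$ followed by the layers of $P$. For the labels $y_i=p(x_i)$, there are $\theta_\epsilon$ with $L(\theta_\epsilon)=O(\epsilon^4)$ and $\nabla^2L(\theta_\epsilon)=O(1)$.*

For example, take $u=(x^r,y^r)$ and $v=x^{r-1}y$, so that $v^r=u_1^{r-1}u_2$. The form
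$$R(u,v)=\tfrac1r\,v\big((r+1)u_1^{r-1}u_2-v^r\big)$$
is stationary in $v$ there, and its value is $x^{r^2-1}y^{r+1}$.

**Proposition 7 (An explicit flat border function).** *Let $r\ge3$ and $h\ge4$, with widths $(2,3,3r+3,\dots,3r+3,3)$. Then*
$$p(x,y)=\big(x^D,\ x^{D-r}y^r,\ x^{D-r-1}y^{r+1}\big)$$
*is a flat limit. No network with $d_1=3$ represents it, whatever its other hidden widths.*

In the worst case, the threshold of Theorem 1 therefore grows at least linearly in the largest width. Theorem 2 also requires $r=2$ and $h=3$. Appendix C covers all its cases with stationary forms of degree three, which fit in the upper layers exactly when $r^{h-2}\ge3$.

## 3 Related Work

**Sharpness of linear and polynomial networks.** Mulayoff and Michaeli [2020] found the least sharpness of deep linear networks for whitened data, and Fang [2026] treats arbitrary positive definite covariance. There the functional space is closed. Crăciun and Ghoshdastidar [2026, Proposition 10] combine Euler's identity with the layer weights $r^{h-k}$ to bound the sharpness from below. The first step of our Proposition 4 uses their telescoping product in the opposite direction.

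**Non-closed function spaces.** De Silva and Lim [2008] showed that summands diverge as tensors approach a limit of higher rank. Our depth-two case is essentially that observation. Tichavský et al. [2019] use the sensitivity of a tensor decomposition to control such degeneracy. The closest recent work is Grill et al. [2026], who describe the boundary for shallow, single-output networks of large degree. We know of no earlier theorem relating the border of a deep network to its sharpness.

**Neuroalgebraic geometry at large degree.** Kileel et al. [2019] introduced the functional spaces studied here. Finkel et al. [2025] compute their dimension using the independence of high powers of polynomials [Newman and Slater, 1979]. Kohn et al. [2026] show that the parametrization is critical exactly at subnetworks. These results concern finite parameters, whereas Theorem 5 concerns limits in which a layer is not known to be computed from the one below. Graziani [2026] studies non-properness of the parametrization as a possible source of singularities.

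| Setting | Border | Reference |
|---|---|---|
| Linear | Empty | Classical |
| Depth two | Sharp | Essentially de Silva and Lim [2008] |
| Depth three, quadratic | Sharp | Theorem 2 |
| Any fixed depth and widths, large degree | Sharp | Theorem 1 |
| $r^{h-2}\ge3$, suitable widths | Contains flat limits | Theorem 2 |

Table 1: Sharpness at the border.

## 4 Discussion and Conclusion

A sharpness budget keeps a network of large activation degree away from every function it cannot represent. At a fixed degree with $r^{h-2}\ge3$, wide upper layers can defeat this protection.

Several limitations remain. The proof of Theorem 1 gives no explicit threshold for $h\ge4$. For $h=3$, Lemma 8 shows that $r_0=d_2^3+2$ suffices. The exponent in Corollary 3 is also not explicit. Away from interpolation, $s$ measures only the Gauss–Newton part of the Hessian. Finally, the examples proving Theorem 2 have vector outputs, and we have not classified the scalar case.

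## A Limits of Flat Networks

### A.1 Proof of Proposition 4

Let $p_{\theta_n}\to p\ne0$ with $s(\theta_n)$ bounded. We suppress $n$ and use the Euclidean coefficient norm. For polynomials of bounded degree, compactness of the unit spheres gives $\|fg\|\asymp\|f\|\|g\|$. This also holds when $g$ is vector-valued.

*Step 1: bounding each layer.* Put $\alpha_k=\max_j\|g_{k,j}\|$ and $\zeta_k=\max_j\|z_{k,j}\|$, where the $g_{h,i}$ are the standard basis vectors. The derivative of $p_\theta$ in $(W_k)_{ij}$ is $g_{k,i}z_{k-1,j}^r$ for $k\ge2$, and $g_{1,i}x_j$ for $k=1$. Bounded sharpness therefore gives
$$\alpha_1=O(1),\qquad\alpha_k\zeta_{k-1}^r=O(1)\quad(2\le k\le h).$$
Raise the $k$-th estimate to the power $r^{h-k}$ and multiply. Since $\alpha_h=1$,
$$\prod_{k=1}^{h-1}(\alpha_k\zeta_k)^{r^{h-k}}=O(1).$$
Equations (1) and (2) at $x=x'$ give Euler's identity $\sum_jg_{k,j}z_{k,j}=r^{h-k}p_\theta$. As $p\ne0$, every factor $\alpha_k\zeta_k$ is eventually bounded away from zero. Hence every factor is also bounded above.

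*Step 2: passing to the limit.* Pass to a subsequence on which the same neurons vanish identically, and discard them. They contribute nothing to (1) or (2). The substitution $(z_{k,j},b_{k,j})\mapsto(z_{k,j}/c,\,c^rb_{k,j})$ multiplies $g_{k,j}$ by $c$ and preserves every term of (1) and (2). Use it to normalize $\|z_{k,j}\|=1$. By Step 1, the $g_{k,j}$ are now bounded, and so are the $b_{k,j}$. Along a subsequence they all converge, and (1) and (2) hold in the limit.

*Step 3: merging.* In each layer, rescale proportional neurons to be equal and merge them by adding their $b_{k,j}$. Then discard the neurons with $b_{k,j}=0$. Both operations preserve (1) and (2). □

### A.2 Proof of Corollary 3

For $\Lambda\ge0$, let $m(\Lambda)=\inf\{L(\theta)-\inf L:s(\theta)\le\Lambda\}$. If $m(\Lambda)=0$, some minimizing sequence has bounded sharpness. Its functions are bounded in $\|\cdot\|_X$, so a subsequence converges to a flat limit. This limit lies in $\mathcal F$ and minimizes the risk, contrary to assumption.

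Thus $1/m$ is finite, nondecreasing, and semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity [Bochnak et al., 1998, Section 2.6], which proves the first claim. For the second, take the labels $p^*(x_i)$ and use $1+s(\theta)\le1+2/\eta\le3/\eta$. □

## B Proof of the Rigidity Theorem

The proof passes to a limit in which $r$ is infinite. There we show that each layer is algebraic over the $r$-th powers of the neurons from the preceding layer upward. This separates the degrees occurring in different layers, and the separation prevents cancellation among the $g_{k,j}$.

### B.1 Preparatory Lemmas

The degree of $a\in\mathbb C(t)$ is its number of poles on $\mathbb P^1$, counted with multiplicity. We use the following theorem of Brownawell and Masser [1986] and Voloch [1985]. If $u_1+\dots+u_n=0$ in $\mathbb C(t)$, no nonempty proper subsum vanishes, and all zeros and poles of the $u_i$ lie in $S\subset\mathbb P^1$, then $\deg(u_i/u_j)\le\binom{n-1}{2}|S|$ for all $i,j$.

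**Lemma 8 (Relations among powers).** *Let $z_1,\dots,z_n\in\mathbb C(t)^*$ be pairwise non-proportional. Suppose that $\sum_ia_iz_i^e=0$, where the $a_i\in\mathbb C(t)$ have degree at most $A$ and are not all zero. Then, for some $i\ne j$,*
$$(e-n^3)\deg(z_i/z_j)\le(n^3+2)A.$$
*In particular, the $z_i^e$ are linearly independent over $\mathbb C$ when $e>n^3$.*

*Proof.* Pass to a minimal vanishing subsum of nonzero terms, say containing the index $1$. Put $u_i=a_i(z_i/z_1)^e$ and $B=\max_i\deg(z_i/z_1)$ over this subsum. We can take $|S|\le2n(A+B)$, so $eB-2A\le\max_i\deg(u_i/u_1)\le n^3(A+B)$. □

The last assertion extends to multivariate polynomials by restriction to a generic line.

For fields $E\subseteq K$ of characteristic zero, let $d:K\to\Omega_{K/E}$ be the universal derivation. It satisfies $du=0$ exactly when $u$ is algebraic over $E$.

**Lemma 9 (Ax [1971]).** *Let $E$ be algebraically closed in $K$. If $u_1,\dots,u_n\in K^*$ are multiplicatively independent modulo $E^*$, then the $du_i/u_i$ are linearly independent over $E$.*

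*Proof.* We use the statement in Rosenlicht [1976, Proposition 4]: if $e_l\in E$ are linearly independent over $\mathbb Q$ and $\sum_le_l\,dv_l/v_l=0$, then each $v_l$ is algebraic over $E$. Given $\sum_ic_i\,du_i/u_i=0$ with $c_i\in E$, write $c_i=\sum_ln_{il}e_l$ with integers $n_{il}$ and such $e_l$. Then $\prod_iu_i^{n_{il}}\in E$ for each $l$, so all $n_{il}$ vanish. □

### B.2 Passing to Infinite Degree

Suppose that Theorem 5 fails for infinitely many $r$. We may assume that the layer sizes and the failing layer are the same for all of them, and that $r>\max_{1\le k<h}d_k^3$.

Apply a generic linear functional to the outputs, and restrict $x$ to a generic affine line. All data become scalar polynomials in $t$, with $\deg z_{k,j}\le r^{k-1}$. Nonvanishing, non-proportionality, equation (2), and the assumed linear dependence are preserved.

For $2\le k\le h-1$, let $Q_k$ be the orthogonal projector onto the span of the vectors $g_k(t)=(g_{k,i}(t))_i$, $t\in\mathbb R$. By (2), there is a constant matrix $A_k$ with $Q_kz_k=A_kz_{k-1}^{\circ r}$. Substituting this into (2) and using the independence of the $z_{k-1,j}^r$, we obtain
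$$Q_k^\top g_k=g_k,\qquad Q_kz_k=A_kz_{k-1}^{\circ r},\qquad b_{k-1}=A_k^\top g_k.\tag{3}$$

Fix a nonprincipal ultrafilter on these values of $r$. Let $K$ be the ultrapower of $\mathbb C(t)$, and let $C\subset K$ be the ultrapower of $\mathbb C$, which is algebraically closed. The sequences of data define elements of $K$ and matrices over $C$, for which we keep the same names. The sequence $r$ itself is a nonzero element of $C$.

Raising the $r$-th term of a sequence to the power $r$ defines a homomorphism $\varphi:K^*\to K^*$ that preserves $C^*$. Equations (3) hold in $K$, with $\varphi(z)$ in place of $z^r$, and $g_{k,j}=r\,b_{k,j}\varphi(z_{k,j})/z_{k,j}$.

For $m\ge0$, let $K_m\subset K$ consist of the sequences of degree $o(r^m)$ along the ultrafilter. Degree is subadditive under sums and products and invariant under inversion, so $K_m$ is a field. We have $K_0=C$ and $z_{k,j}\in K_k$.

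**Lemma 10 (Independence of infinite powers).** *Let $u_1,\dots,u_n\in K^*$.*

1. *If $u_i/u_j\notin C$ for all $i\ne j$, then the $\varphi(u_i)$ are linearly independent over $C$, and so are the $\varphi(u_i)/u_i$.*
2. *If $u_i/u_j\notin K_m$ for all $i\ne j$, then the $\varphi(u_i)$ are linearly independent over $K_{m+1}$.*

*Proof.* A relation in $K$ holds for almost all $r$. Part 1 is Lemma 8 with $A=0$ and $e\in\{r,r-1\}$. In part 2, Lemma 8 with $A=o(r^{m+1})$ gives a fixed pair $i\ne j$ with $\deg(u_i/u_j)=o(r^m)$, a contradiction. □

Call a field $E$ with $C\subseteq E\subseteq K$ *closed* if it is algebraically closed in $K$. Let $G_k\subset K^*$ be the group generated by $C^*$ and the neurons of layers $k,\dots,h-1$, with $G_h=C^*$. Let $E_k$ be the smallest closed field containing $\varphi(G_k)$. Both $G_k$ and $E_k$ decrease with $k$.

We record two consequences of (3). Since the $b_{h-1,j}$ are constant, downward induction gives
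$$b_{k,j}\in\operatorname{span}_C\{\varphi(v)/v:v\in G_{k+1}\}.\tag{4}$$
For any closed $E$, the derivation $d$ is $C$-linear, so in $\Omega_{K/E}$ we have
$$Q_k\,dz_k=A_k\,d\varphi(z_{k-1}),\qquad\sum_ig_{k,i}\,dz_{k,i}=\sum_jb_{k-1,j}\,d\varphi(z_{k-1,j}).\tag{5}$$

**Proposition 11 (Algebraicity of the layers).** *Let $2\le k\le h-1$, and let $E\supseteq E_k$ be closed. If $\sum_jg_{k,j}\,dz_{k,j}=0$ in $\Omega_{K/E}$, then every $z_{k,j}$ lies in $E$. Consequently, $G_k\subseteq E_{k-1}$.*

*Proof.* We use downward induction on $k$. The inductive hypothesis gives $G_{k+1}\subseteq E_k$, which is trivial for $k=h-1$. The second assertion follows from the first, because (5) verifies its hypothesis for $E=E_{k-1}$. To prove the first, suppose that some $z_{k,j}\notin E$.

*Step 1: an integer relation.* By (4), the elements
$$c_j=g_{k,j}z_{k,j}=r\,b_{k,j}\varphi(z_{k,j})$$
lie in $E_k\subseteq E$. The hypothesis reads $\sum_jc_j\,dz_{k,j}/z_{k,j}=0$.

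The group $G_k/(G_k\cap E)$ is nontrivial and generated by the $z_{k,j}$. It is torsion-free because $E$ is closed. Choose a basis, represented by $u_1,\dots,u_n\in G_k$, and let $\psi:G_k\to\mathbb Z$ be the exponent of $u_1$. Expanding the hypothesis in the $du_i/u_i$ and applying Lemma 9 gives
$$\sum_j\psi(z_{k,j})\,b_{k,j}\,\varphi(z_{k,j})=0.\tag{6}$$
Here $\psi$ vanishes on $G_{k+1}$, and some $\psi(z_{k,j})$ is nonzero. If $k=h-1$, the $b_{k,j}$ are nonzero constants, and (6) contradicts Lemma 10(1). Assume from now on that $k<h-1$.

*Step 2: changing the field.* Let $E'$ be the smallest closed field containing $\varphi(\ker\psi)$. It contains $E_{k+1}$. Put $T=\varphi(u_1)$.

We claim that $T\notin E'$. Otherwise $T$ satisfies a nontrivial polynomial equation with coefficients in the ring $\operatorname{span}_C\varphi(\ker\psi)$. This is a nontrivial $C$-linear relation among elements $\varphi(vu_1^i)$, where $v$ runs over representatives of $\ker\psi/C^*$. The $vu_1^i$ are distinct modulo $C^*$, contradicting Lemma 10(1).

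Hence $dT\ne0$ in $\Omega_{K/E'}$. Since $\varphi(z_{k,j})\in T^{\psi(z_{k,j})}E'$, we have
$$d\varphi(z_{k,j})=\psi(z_{k,j})\,\varphi(z_{k,j})\,dT/T.\tag{7}$$

*Step 3: moving up one layer.* Equations (5), (6), and (7) give $\sum_ig_{k+1,i}\,dz_{k+1,i}=0$ in $\Omega_{K/E'}$. By induction, all $z_{k+1,i}$ lie in $E'$, so $dz_{k+1}=0$. The first identity in (5), together with (7), now gives
$$\sum_j(A_{k+1})_{ij}\,\psi(z_{k,j})\,\varphi(z_{k,j})=0\qquad\text{for all }i.$$
By Lemma 10(1), $(A_{k+1})_{ij}\psi(z_{k,j})=0$ for all $i,j$. No column of $A_{k+1}$ vanishes, because $b_k=A_{k+1}^\top g_{k+1}$ has nonzero entries. Thus every $\psi(z_{k,j})$ is zero, a contradiction. □

### B.3 Proof of Theorem 5

*Step 1: separation of degrees.* We show by induction that
$$G_k\cap K_{k-1}=C^*\qquad(1\le k\le h).\tag{8}$$
This is clear for $k=1$. Assume it for some $k<h$, and let $v$ run over representatives of $G_k/C^*$. By Lemma 10(2), the $\varphi(v)$ are linearly independent over $K_k$.

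Let $a\in G_{k+1}\cap K_k$. Proposition 11 gives $a\in E_k$, so $a$ is a root of a nonzero polynomial with coefficients in $\operatorname{span}_C\varphi(G_k)$. Regroup this equation as $\sum_v\pi_v(a)\varphi(v)=0$, where the $\pi_v$ are polynomials over $C$, not all zero. Independence over $K_k$ gives $\pi_v(a)=0$ for all $v$. Since $C$ is algebraically closed, $a\in C$.

*Step 2: independence.* For $j\ne j'$, the ratio $z_{k,j}/z_{k,j'}$ lies in $K_k\setminus C$. By (8), it is not in $G_{k+1}$. The cosets $z_{k,j}G_{k+1}$ are therefore disjoint.

By (4), $g_{k,j}$ is a nonzero element of $\operatorname{span}_C\{\varphi(u)/u:u\in z_{k,j}G_{k+1}\}$. By Lemma 10(1), the sum of these spaces over $j$ is direct. So the $g_{k,j}$ are linearly independent over $C$. This contradicts their assumed dependence for every $r$. □

### B.4 Further Remarks

**The border is nonempty.** Two neurons approximate the map $(A,B)\mapsto(A^r,A^{r-1}B)$. Iterating shows that $x^{D-1}y$, placed in one output coordinate, lies in $\overline{\mathcal F}$. If it were representable, setting $x=1$, $y=t$, and all other inputs to zero would write $t$ as a linear combination of $d_{h-1}$ powers $z_j^r$. After merging proportional terms, Lemma 8 with $A=1$ excludes this for $r>2(d_{h-1}+1)^3+2$.

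**Sharpness does not bound the weights.** Take widths $(2,2,2,1)$ and $r>64$. Put
$$\phi_\epsilon=\frac{(x+\epsilon y)^r-x^r}{r\epsilon},\qquad p_\epsilon=(x^r)^r+\epsilon\,\phi_\epsilon^r.$$
The displayed network has bounded sharpness, because the output weight $\epsilon$ cancels the factor $1/\epsilon$ in the first-layer derivatives.

By Lemma 8, any representation of $p_\epsilon$ has a second-layer neuron $\gamma\phi_\epsilon$ with output weight $\epsilon\gamma^{-r}$. By the same lemma, one first-layer neuron contributes exactly $\gamma(x+\epsilon y)^r/(r\epsilon)$ to it. Bounded weights would require both $\gamma=O(\epsilon)$ and $\epsilon\gamma^{-r}=O(1)$, which is impossible.

## C Construction of Flat Border Functions

### C.1 Proof of Lemma 6

Take the first-layer neurons $\lambda_j$ and $\lambda_i+\epsilon\mu_i$. Feed $P$ with $u=\lambda^{\circ r}$ and
$$v_i=\frac{(\lambda_i+\epsilon\mu_i)^r-\lambda_i^r}{r\epsilon}+(\phi_i-\lambda_i^{r-1}\mu_i)=\phi_i+O(\epsilon).$$
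These inputs are linear in the first-layer activations. Absorbing that linear map into the first matrix of $P$ defines $\theta_\epsilon$. Stationarity gives $\partial_vP(u,v)=O(\epsilon)$ and $p_{\theta_\epsilon}-p=O(\epsilon^2)$.

All activations are bounded and $W_3,\dots,W_h$ are fixed, so the derivatives of the output in $W_2,\dots,W_h$ are bounded. A derivative in $W_1$ has the form $\partial_uP\cdot O(1)+\partial_vP\cdot O(1/\epsilon)$, which is also bounded. Hence $s(\theta_\epsilon)=O(1)$.

Second derivatives of the output are $O(\epsilon^{-2})$. In the Hessian they multiply residuals of size $O(\epsilon^2)$, so $\nabla^2L(\theta_\epsilon)=O(1)$. □

### C.2 Proof of Proposition 7

*Flatness.* Apply Lemma 6 to $P=(u_1^e,\,u_1^{e-1}u_2,\,u_1^{e-r-1}R)$, where $e=r^{h-2}$. To check the widths, recall that $r+1$ neurons span all binary forms of degree $r$ in two given quantities.

The second layer produces $A=u_1^r$, $B=u_1^{r-1}u_2$, $F=u_1^{r-1}v$, and $H=((r+1)B-v^r)/r$, using $2(r+1)$ neurons. The third produces $(A^r,A^{r-1}B,A^{r-2}FH)$. It needs at most $3(r+1)$ neurons, since $4FH=(F+H)^2-(F-H)^2$. Each further layer multiplies the current triple by the $(r-1)$-th power of its first entry, using $2(r+1)$ neurons.

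*Non-representability.* Suppose that the components of $p$ lie in $\mathbb R[\ell_1^r,\ell_2^r,\ell_3^r]$ for linear forms $\ell_j$. Replacing zero or redundant forms, we may assume that they are pairwise non-proportional. Rescale them so that $\ell_1+\ell_2+\ell_3=0$.

Choose distinct $r$-th roots of unity $\omega_1,\omega_2,\omega_3$. There are $\xi,\xi'\in\mathbb C^2$ with
$$\ell(\xi)=(\omega_2-\omega_3,\ \omega_3-\omega_1,\ \omega_1-\omega_2),\qquad\ell_j(\xi')=\omega_j\ell_j(\xi),$$
because both triples sum to zero. These points are non-proportional, and $p(\xi)=p(\xi')$. But the value of $p$ determines the direction of a nonzero input: $p_1=0$ exactly when $x=0$, and otherwise $p$ gives both $(y/x)^r$ and $(y/x)^{r+1}$. This is a contradiction. □

### C.3 Features with Quadratic Relations

For a space $U$ of forms, $U^j$ denotes the span of products of $j$ elements of $U$.

**Lemma 12.** *For every $r\ge2$ there are $\lambda_j,\phi_i,U$ as in Lemma 6, on some $\mathbb R^n$, such that the $\lambda_j$ span the linear forms, the $\lambda_j^r$ are independent, and:*

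1. *$\phi_i\phi_j\in U^2$ for all $i,j$;*
2. *for no real linear forms $\ell_1,\dots,\ell_q$ does $\mathbb R[U,\ell_1^r,\dots,\ell_q^r]$ contain all products $\phi_i\phi_j\phi_l$.*

*Proof for $r=2$.* Use variables $a,b\in\mathbb R^2$. Let the $\lambda_j$ be
$$a_1+b_1,\quad a_1,\quad a_2,\quad a_1+a_2,\quad b_1,\quad b_2,\quad b_1+b_2.$$
Then $U$ is spanned by $a_1b_1$ and the quadratic forms in $a$ alone or in $b$ alone. Take $q=1$, $\mu_1=a_2+b_2$, and $\phi=a_1b_2+a_2b_1$. Part 1 follows by expanding $\phi^2$.

Suppose that $\phi^3\in\mathbb R[U,\ell^2]$ with $\ell=\alpha(a)+\beta(b)$. On the set $Z=\{a_1b_1=\alpha(a)\beta(b)=0\}$, all generators are unchanged by $b\mapsto-b$, while $\phi^3$ changes sign. Hence $\phi=0$ on $Z$. Taking $a=(0,1)$ shows that $\beta(b)=0$ implies $b_1=0$, so $\beta$ is a multiple of $b_1$. Then the point $a=(1,0)$, $b=(0,1)$ lies in $Z$ and has $\phi=1$, a contradiction.

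*Proof for $r\ge3$.* Choose $q$ with
$$\binom{q+2}{2}(r-1)^q<r^q.\tag{9}$$
Use variables $a,b\in\mathbb R^{2q}$, and let $\vartheta$ range over $0,\pi/r,\dots,(r-1)\pi/r$. Let $U$ be spanned by the powers $\langle u,a\cos\vartheta+b\sin\vartheta\rangle^r$ with $u\in\mathbb R^{2q}$. Choose a basis $\lambda_j^r$ among them with $\lambda_i=a_i$ for $i\le q$. The $\lambda_j$ span the linear forms, since $U$ has no nontrivial common zero. Put $\phi_i=a_i^{r-1}b_{q+i}$.

*Step 1: the quadratic relations.* The $r$ binary forms $(A\cos\vartheta+B\sin\vartheta)^r$ are independent and take real values at $(A,B)=(1,\mathrm i)$. They therefore span the hyperplane of real binary forms of degree $r$ with this property, which contains $A^{r-2}B^2$. So $\langle u,a\rangle^{r-2}\langle u,b\rangle^2\in U$ for every $u$.

Given $u,u'$, write $A=\langle u,a\rangle$, $A'=\langle u',a\rangle$, $B=\langle u,b\rangle$, and $B'=\langle u',b\rangle$. Every coefficient $F_j$ of
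$$F(\tau)=(A+\tau A')^{r-2}(B+\tau B')^2=\sum_jF_j\tau^j$$
lies in $U$. For $u\ne0$, compare coefficients of $\tau^2$ in $A^{2r-2}(B+\tau B')^2=A^r(1+\tau A'/A)^{2-r}F(\tau)$. This gives constants $c_1,c_2$ with
$$A^{2r-2}B'^2=A^rF_2+c_1A^{r-1}A'F_1+c_2A^{r-2}A'^2F_0\in U^2.$$
These products span all forms of bidegree $(2r-2,2)$ in $(a,b)$, which proves part 1.

*Step 2: an ideal membership.* Suppose that part 2 fails for $\ell_1,\dots,\ell_q$. Substitute $b=\mathrm ia$. Every element of $U$ becomes a real polynomial in $a$. The form $\ell_j$ becomes $\alpha_j+\mathrm i\beta_j$ with real linear forms $\alpha_j,\beta_j$, and $\phi_i$ becomes $\mathrm i\,m_i$ with $m_i=a_i^{r-1}a_{q+i}$. Taking imaginary parts gives
$$m_im_jm_l\in(\delta_1,\dots,\delta_q)\subset\mathbb R[a],\qquad\delta_j=\operatorname{Im}(\alpha_j+\mathrm i\beta_j)^r.\tag{10}$$
Up to a nonzero constant, $\delta_j$ is the product of the $r$ factors $\beta_j\cos\vartheta-\alpha_j\sin\vartheta$.

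*Step 3: locating the factors.* Call a space *admissible* if it is spanned by variables $\nu_1,\dots,\nu_q$ with $\nu_i\in\{a_i,a_{q+i}\}$. Choose one factor from each $\delta_j$. Their common kernel has codimension at most $q$. By (10), it lies in $\{m_1=\dots=m_q=0\}$, a finite union of subspaces of codimension $q$. It must equal one of these, so the chosen factors are a basis of an admissible space.

Now vary only the factor of $\delta_j$, and let $N_0$ be the span of the others. If $\alpha_j,\beta_j$ were independent modulo $N_0$, we would obtain $r\ge3$ distinct admissible spaces inside one space of dimension $q+1$. This is impossible: any two of them together use $q+1$ variables spanning that space, and only two admissible spaces can be formed from those variables. So $\alpha_j,\beta_j$ are dependent modulo $N_0$, and changing one factor does not change the span. All choices therefore give the same space $\operatorname{span}(\nu_1,\dots,\nu_q)$.

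*Step 4: counting dimensions.* The $\delta_j$ thus lie in $\mathbb R[\nu]$ and have no nontrivial common complex zero there. By Bézout's theorem, $\mathbb R[\nu]/(\delta_1,\dots,\delta_q)$ has dimension $r^q$.

Set the other $q$ variables to $1$ in (10). Each $m_i$ becomes a divisor of $\nu_i^{r-1}$, so the ideal contains every $(\nu_i\nu_j\nu_l)^{r-1}$. The quotient is therefore spanned by the monomials $\nu^\gamma$ with $\sum_i\lfloor\gamma_i/(r-1)\rfloor\le2$. There are $\binom{q+2}{2}(r-1)^q$ of them, contradicting (9). □

### C.4 Proof of Theorem 2

It remains to treat $r^{h-2}\ge3$, that is, $D\ge3r$. Take the forms of Lemma 12, in variables $x\in\mathbb R^n$. We add inputs and outputs that force an exact network to compute $U$ in its first layer, after a restriction. This is an instance of the classical substitution method.

Put $e=m+q-n$ and $M=(n+e+1)(e+1)$, and add inputs $w_1,\dots,w_M$. Let $p$ have the components
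$$\lambda_j^D,\qquad w_c^D,\qquad w_c^{D-r}\lambda_j^r,\qquad w_c^{D-3r}\phi_i\phi_j\phi_l,$$
over all indices. Set $d_1=M+m+q=M+n+e$.

*Step 1: $p$ is a flat limit.* By Lemma 12(1), there are quadratic forms $Q_{ij}(u)$ with $Q_{ij}(\lambda^{\circ r})=\phi_i\phi_j$. At $(u,v)=(\lambda^{\circ r},\phi)$, the cubic
$$\tfrac12\big(v_iQ_{jl}(u)+v_jQ_{il}(u)+v_lQ_{ij}(u)-v_iv_jv_l\big)$$
has value $\phi_i\phi_j\phi_l$ and is stationary in $v$. Each component of $p$ is thus the value of a form of degree $r^{h-2}$ in the $\lambda_j^r,w_c^r,\phi_i$ that is stationary in the last group of variables. Since powers of linear forms span all forms, a wide enough network of depth $h-1$ represents these forms. Lemma 6 applies, with the $w_c$ included among its linear forms, and gives the curve $\theta_\epsilon$.

*Step 2: choosing neurons.* Suppose that a network with $d_1$ first-layer neurons represents $p$. Since $p$ vanishes only at the origin, these neurons span all linear forms in $(x,w)$. Their linear relations form a space of dimension $e$.

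Choose $n+e+1$ disjoint sets of $e+1$ neurons. We claim that one of them, $T$, has no nonzero form in $x$ alone in its span. Otherwise each set supplies such a form, and these forms satisfy at least $e+1$ independent relations. Because the sets are disjoint, those relations lift to $e+1$ independent relations among the neurons, which is impossible.

*Step 3: restricting.* Extend a basis of $\operatorname{span}T$, chosen from $T$, to $M$ neurons that are independent modulo the forms in $x$. Their common kernel $H$ is the graph of a linear map $x\mapsto w$, so $x$ is a coordinate system on $H$. At most $m+q$ neurons are nonzero on $H$. Let $V$ be the span of the $r$-th powers of their restrictions.

The $M+n-1$ neurons outside $T$ have a common zero $\xi\ne0$. On $H+t\xi$, the neurons in $T$ are multiples of $t$, and the others do not depend on $t$. Each output therefore restricts to
$$\sum_jt^{D-jr}f_j(x),\qquad f_j\in V^j.\tag{11}$$

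*Step 4: comparing coefficients.* Expression (11) has no term in $t^{D-1}$. Applied to the outputs $\gamma^D$ with $\gamma\in\{\lambda_j,w_c\}$, this gives $\gamma(\xi)=0$ or $\gamma|_H=0$. No $\lambda_j$ vanishes on $H$, so the $x$-part of $\xi$ is zero. Hence $w_c(\xi)\ne0$ for some $c$, and then $w_c|_H=0$.

For this $c$, the remaining outputs and (11) give $U\subseteq V$ and $\phi_i\phi_j\phi_l\in V^3$ for all $i,j,l$. Since $\dim U=m$ and $V$ is spanned by at most $m+q$ powers, $V$ is spanned by $U$ and at most $q$ further powers. This contradicts Lemma 12(2).

Thus $p\notin\mathcal F$. The border is not sharp, and the risk with labels $p(x_i)$ has no zero. □
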